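# Semidefinite Penalties of Polynomial Size Cannot Match Knot Selection: Worst-Case Designs for Additive Models with Many Covariates

Claude

*Autonomous unpublished manuscript*

Knot selection adapts to sparse additive functions on every design, but it is a combinatorial search. Estimators such as AMlet replace the search by a convex program. We prove, without any complexity-theoretic assumption, that on certain designs this replacement loses accuracy for *every* penalty given by a small linear, second-order cone or semidefinite program. The penalty may be tailored to the design, though not built from the responses, and an oracle may choose the smoothing parameter.

Consider $N$ observations with noise variance $\sigma^2$ and a fixed large number $Q$ of covariates. For large $N$, all programs of size up to $\exp(N^{1/(11\log Q)})$ have mean squared error at least $\sigma^2/100$ on some signal that knot selection estimates with error $O(\sigma^2Q^{-1/18}\log Q)$. When $Q$ is a small enough power of $N$, programs of a given polynomial size lose a power of $N$. The lower bounds extend to the logistic and Huber losses. The main tool is an approximation theorem: after smoothing by noise, a bounded positive semidefinite matrix function on the discrete cube is close to a positive semidefinite polynomial of low degree.

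**Key Words:** (Generalized) additive models; Extension complexity; Gaussian width; Knot selection; Oracle inequality; Semidefinite programming; Sum of squares; Wavelet.

## 1 Introduction

We observe responses

$$Y_n=\sum_{q=1}^Q f_q(X_{nq})+\sigma Z_n,\qquad n=1,\dots,N, \tag{1}$$

where the design points are fixed and the $Z_n$ are independent standard Gaussian variables. We write $f\in\mathbb R^N$ for the vector of means and measure an estimate by its mean squared error $N^{-1}\|\hat f-f\|^2$. A prime denotes transposition, logarithms are natural, and $C,c$ are positive absolute constants that may change from line to line.

Two approaches are common when the components $f_q$ are spatially inhomogeneous.

- *Selection* searches for a few knots or basis functions, as in the Turbo method of Friedman and Silverman (1989). When the search is exhaustive and suitably penalized, its risk is within a logarithmic factor of the ideal risk on every design (Birgé and Massart, 2001). The search is expensive, however, and it is unstable (Breiman, 1996).

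- *Convex penalization* solves one convex program for each value of a smoothing parameter. AMlet and GAMlet (Sardy and Tseng, 2004) put an $\ell_1$ penalty on the wavelet coefficients of the components. Later proposals use Sobolev norms, other wavelet constructions or total variation (Meier, van de Geer, and Bühlmann, 2009; Haris, Simon, and Shojaie, 2018; Sadhanala and Tibshirani, 2019). Guarantees that match those of selection typically need conditions on the design (Bickel, Ritov, and Tsybakov, 2009).

Sardy and Tseng aimed to obtain the adaptivity of the first approach from the second. For one covariate, soft thresholding does so up to logarithmic factors (Donoho and Johnstone, 1994). For many covariates one can ask whether some tractable penalty, chosen in view of the design, always does the same.

The unconditional negative answers known to us concern special penalties. The lasso can be slow (Dalalyan, Hebiri, and Lederer, 2017). Zhang, Wainwright, and Jordan (2017) proved an error of order $N^{-1/2}$, instead of about $N^{-1}$, for all convex coordinate-separable penalties. Kelner, Koehler, Meka, and Rohatgi (2021) treated the lasso after a linear change of variables, for random designs. Bounds for general algorithms rest on unproved hardness assumptions (Zhang, Wainwright, and Jordan, 2014; Gupte, Vafa, and Vaikuntanathan, 2024).

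We give a negative answer for all penalties with a small semidefinite representation. Our gap is smaller than the one known for separable penalties, but the penalty needs no structure other than its size.

The accuracy of a convex denoiser is governed by a Gaussian width (Chandrasekaran and Jordan, 2013). We therefore need a lower bound for arbitrary semidefinite programs with a *random* objective. Bounds of this kind are known for the sum-of-squares hierarchy (Grigoriev, 2001; Schoenebeck, 2008) and for linear programs (Brown-Cohen and Raghavendra, 2020; Fawzi, 2021). The bounds of Lee, Raghavendra, and Steurer (2015) apply to arbitrary semidefinite programs, but for worst-case objectives. Theorem 2 supplies the bound for random objectives, and we know of no earlier result that does.

Section 2 defines the estimators and their size. Section 3 states the main theorem and constructs the design. Section 4 presents the width theorem and the approximation theorem behind it. Section 5 proves the main theorem, and Section 6 extends it to generalized additive models. Section 7 lists what remains open. The two theorems of Section 4 are proved in the appendices.

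## 2 Review of selection and penalization

A vector $f$ is an *additive step function with $k$ knots* if it has the form in (1) with piecewise constant components that have at most $k$ jumps in total. For $1\le k\le QN$, least squares with a penalized choice among all knot sets satisfies

$$\mathrm E\,N^{-1}\|\hat f-f\|^2\le C\sigma^2\,\frac kN\log\frac{eQN}{k} \tag{2}$$

for all such $f$. This holds on every design and without knowledge of $k$ (Birgé and Massart, 2001).

A penalized estimator is $\hat f=\Phi\hat\alpha$, where $\hat\alpha$ solves

$$\min_\alpha\ \tfrac12\|Y-\Phi\alpha\|^2+\lambda h(\alpha). \tag{3}$$

We call the pair $(\Phi,h)$ a *method*. Both $\Phi$ and $h$ may depend in any way on the design and on $\sigma$, but not on $Y$. Put

$$K_u=\{\Phi\alpha:h(\alpha)\le u\},\qquad u\in\mathbb R.$$

A *fit* of the method is a point of some $K_u$ that is nearest to $Y$ in that set. Every solution of (3) with finite penalty gives a fit, with $u=h(\hat\alpha)$. So do the constrained and square-root versions of (3).

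A convex set $K\subset\mathbb R^N$ has *size at most $R$* if

$$K=\{g:\ (g,w)\in\mathcal E\text{ and }M(g,w)\succeq0\text{ for some }w\}. \tag{4}$$

Here $w$ has any finite dimension, $\mathcal E$ is an affine subspace, and $M$ is an affine map into the symmetric $R\times R$ matrices. A method has size at most $R$ if all its sets $K_u$ do.

A linear inequality contributes one to the size, and a Euclidean norm constraint in dimension $p$ contributes $p+1$. For given ratios between its $Q$ smoothing parameters, AMlet therefore has size at most $2QN+1$. Weighted and generalized lassos, group norms, the elastic net, nuclear norms, and sums of these have size polynomial in their dimensions. So does each fixed level of the sum-of-squares hierarchy.

## 3 Additive models

### 3.1 Main result

**Theorem 1:** Let $100\le Q\le N^{1/5}$. There is a design with $N$ points and $Q$ covariates, and a set $\mathcal F$ of additive step functions with entries $\pm\sigma$ and at most $22NQ^{-1/18}$ knots, with the following property. Consider either of two cases.

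(a) $Q\le N^{1/(12\log\log N)}$ and $N\ge N_0$, an absolute constant. Put
$$R=\lfloor\exp(N^{1/(11\log Q)})\rfloor,\qquad \Delta=1/100.$$

(b) $a\ge1$ is an integer, $Q=\lfloor N^\gamma\rfloor$ with $0<\gamma\le\gamma_0(a)$, and $N\ge N_0(a,\gamma)$. Put
$$R=N^a,\qquad \Delta=Q^{-1/100}.$$

Then for any $R$ methods of size at most $R$ there is an $f\in\mathcal F$ such that, with probability at least $1-e^{-\sqrt N}$, every fit of every one of these methods satisfies

$$N^{-1}\|\hat f-f\|^2\ge\sigma^2\Delta .$$

Proof: See Section 5.

By (2), knot selection has error at most $C\sigma^2Q^{-1/18}\log Q$ on $\mathcal F$. In both cases the penalized methods thus lose a factor of at least $cQ^{1/25}$. In particular:

- If $Q\to\infty$ within the range of (a), knot selection is uniformly consistent on $\mathcal F$, while no sequence of methods of polynomial size is.
- In case (b), the loss is a power of $N$.
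- If $N$ is a power of two, each $f\in\mathcal F$ is a combination of $O(NQ^{-1/18}\log N)$ rank-based Haar wavelets, the Haar version of AMlet's dictionary. Take $Q$ to be a large power of $\log N$. Then no method of polynomial size satisfies a Donoho–Johnstone oracle inequality on all designs with a fixed power of $\log(QN)$ as its factor.

### 3.2 The design

A random vector $F\in\{\pm1\}^N$ is *$t$-wise independent* if $F_S=\prod_{n\in S}F_n$ has mean zero whenever $1\le|S|\le t$. We need such a vector that is also, with good probability, an additive step function with few knots.

We use parities indexed by a random hypergraph. To make them sparse we interpolate the parity function on the central values of a binomial variable. This device is due to Alman and Williams (2017), who used it to show that Hadamard matrices are not rigid.

**Proposition 1:** Let $100\le Q\le N^{1/5}$ and $t=\lfloor\frac12N^{3/(8\log Q)}\rfloor$. There are a design and a $t$-wise independent vector $F\in\{\pm1\}^N$ which, with probability at least $3/4$, is an additive step function with at most $22NQ^{-1/18}$ knots.

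Proof: Put $d=2\lfloor(\log Q)/4.5\rfloor\ge2$ and $m=\lceil N^{2/(3d)}\rceil$. Since $\binom{4d}d\le(256/27)^d\le e^{2.25d}$, we have

$$\binom{4d}{d}\le Q,\qquad e^{-d/8}\le e^{1/4}Q^{-1/18},\qquad m^d\le Q^{0.31}N^{2/3},\qquad t\le\tfrac12m^{1/4}. \tag{5}$$

Attach to observation $n$ a word $y_n\in\{1,\dots,m\}^{4d}$. Let $x_{i,v}$, for $i\le4d$ and $v\le m$, be independent fair bits, and define

$$U_n=\sum_{i=1}^{4d}x_{i,y_{ni}},\qquad F_n=(-1)^{U_n}.$$

*Independence.* The mean of $F_S$ is zero unless, at each position $i$, every symbol occurs an even number of times among the words indexed by $S$. Draw the words independently and uniformly. A given set of $j$ words has this property with probability at most $(j/m)^{2dj}$, because at each position the words must be matched in equal pairs, and there are at most $j^{j/2}$ matchings. By (5),

$$N(t/m)^{2d}\le Nm^{-3d/2}4^{-d}\le1/16 .$$

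The expected number of such sets with $1\le j\le t$ is therefore at most $1/15$. We fix words for which there is none.

*Covariates.* Introduce one covariate for each set $J$ of $d$ positions. Sort the observations by the subword $(y_{ni})_{i\in J}$, break ties arbitrarily, and let the covariate be the rank divided by $N$. Any function of that subword is then a step function of the covariate with fewer than $m^d$ jumps. Add arbitrary covariates to bring their number to $Q$.

*Sparsity.* Let $p$ be the polynomial of degree at most $d$ that equals $(-1)^u$ at the $d+1$ integers with $|u-2d|\le d/2$. Each monomial in the expansion of $p(U_n)$ involves at most $d$ positions. Hence $(p(U_n))_{n\le N}$ is an additive step function with at most $Qm^d\le NQ^{-1/18}$ knots.

By Hoeffding's inequality, $\mathrm P\{F_n\ne p(U_n)\}\le2e^{-d/8}$. By Markov's inequality, with probability at least $3/4$ there are at most $8Ne^{-d/8}$ such indices. Each is corrected by two jumps in the first component. The total is at most $(1+16e^{1/4})NQ^{-1/18}\le22NQ^{-1/18}$. □

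Convexity alone is not the obstacle on these signals. There are at most $2^{4dm}$ of them, so least squares over their convex hull has error at most $C\sigma^2\sqrt{dm/N}$, which tends to zero. Theorem 1 says that no set of small size can take the place of this hull.

## 4 The width of semidefinite sets

### 4.1 A lower bound for random objectives

From now on $z$ is uniform on $\{\pm1\}^N$. The next theorem says that a set of small size that comes close to a $t$-wise independent vector must also correlate with fully independent noise.

**Theorem 2:** Let $F\in\{\pm1\}^N$ be $t$-wise independent, let $R\ge N\ge2$, and let $0\le\delta\le1$. Let $K$ have size at most $R$, and suppose that with probability at least $1/R$ it contains a point within distance $\delta\sqrt N$ of $F$. Let $\theta\in(0,1)$ satisfy one of the conditions

$$\text{(i)}\ \ t\ge C_\theta\log^4R,\qquad\qquad\text{(ii)}\ \ t\ge4\ \text{ and }\ \theta\le cR^{-C/t}/\log^2R,$$

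where $C_\theta$ depends only on $\theta$. Then $\psi_K(z)=\sup\{z'g:g\in K,\ \|g\|\le(1+\delta)\sqrt N\}$ satisfies

$$\mathrm E\,\psi_K(z)\ge\theta(1-\delta)N-C\sqrt{N\log R}.$$

Proof: See Appendix B.

The case $\delta=0$ also has a consequence in optimization. Fix $\epsilon>0$. There are systems of $N=O_\epsilon(m)$ parity equations, each in three of $m$ bits, with two properties (Schoenebeck, 2008). Any $c_\epsilon m$ of the equations are linearly independent. With random right-hand sides, the largest satisfiable fraction is at most $1/2+\epsilon$ with high probability.

By Theorem 2, for large $m$ every semidefinite relaxation of size at most $\exp(c_\epsilon m^{1/4})$ whose feasible set does not depend on the right-hand sides reports an expected fraction of at least $1-\epsilon$. For approximation problems of this type, Lee, Raghavendra, and Steurer (2015) obtained quasi-polynomial bounds. Kothari, Meka, and Raghavendra (2017) obtained bounds $\exp(m^c)$ for linear programs.

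### 4.2 Smoothing a positive semidefinite function

A matrix-valued function on the cube has an expansion $A(z)=\sum_S\hat A_Sz_S$. Its degree is the largest $|S|$ with $\hat A_S\neq0$. The noise operator is

$$T_\theta A=\sum_S\theta^{|S|}\hat A_Sz_S .$$

For $0\le\theta\le1$ it averages $A$ over the vectors obtained by keeping each coordinate with probability $\theta$ and redrawing it otherwise (O'Donnell, 2014). We write $\|A\|_p=(\mathrm E\|A(z)\|_{\rm F}^p)^{1/p}$, with the Frobenius norm inside.

**Theorem 3:** Let $A(z)$ be symmetric $r\times r$ matrices with $0\preceq A(z)\preceq I$, and let $0<\epsilon\le1/2$ and $0<\theta<1$. There is a matrix polynomial $P$ with

$$P(z)\succeq0\ \text{ for all }z,\qquad\|T_\theta A-P\|_2\le\epsilon,$$

which can be chosen

(i) of degree at most $C_\theta\log^4(r/\epsilon)$;

(ii) of degree at most $2s$, for any integer $s\ge1$ with $\theta\le c(\epsilon/r)^{12/s}/\log^2(r/\epsilon)$.

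Proof: See Appendix A.

Truncating the expansion of $T_\theta A$ gives a good approximation of low degree, but destroys positivity. The proof instead splits off one square at a time. What remains after each split is a conditional variance, which is again positive semidefinite. An entropy argument shows that its expected trace can be halved after a few steps of very weak noise.

## 5 No selection of the smoothing parameters helps

We now prove Theorem 1. Since its conclusion holds for all fits at once, it covers the universal rule, cross-validation, and a choice of $\lambda$ made with knowledge of $f$. It also covers any choice among $R$ further settings, such as a grid of ratios between the $Q$ smoothing parameters.

By scaling, take $\sigma=1$. Take the design, $F$ and $t$ from Proposition 1, and let $\mathcal F$ consist of the values of $F$ that satisfy its bound on the knots.

*Parameters.* In case (a), put $\theta=1/2$ and $\Lambda=N^{1/(11\log Q)}$. Then

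$$(\log N)^{12/11}\le\Lambda\le N^{0.02},\qquad t\ge\tfrac12\Lambda^{33/8}-1 .$$

For large $N$ we have $R\ge N$, and condition (i) of Theorem 2 holds with $2R$ in place of $R$.

In case (b), put $\theta=5Q^{-1/200}$. Here $t\ge\lfloor\frac12e^{3/(8\gamma)}\rfloor$, so $t\ge4$ and $Ca/t<\gamma/400$ once $\gamma\le\gamma_0(a)$. For large $N$, condition (ii) then holds with $2R$ in place of $R$.

In both cases, for large $N$,

$$\theta\le1/2,\qquad\theta^2N\ge N^{0.99},\qquad\log R\le N^{0.02}. \tag{6}$$

Put $\delta=\theta/5$, so that $\delta^2=\Delta$ and $\delta\le0.1$.

*Choice of the signal.* Let $K_{j,u}$ be the sets of the $j$th method. Let $\mathcal A_{j,u}$ be the set of sign vectors within distance $\delta\sqrt N$ of a point of $K_{j,u}$. Call the level $u$ *high* for method $j$ if $\mathrm P\{F\in\mathcal A_{j,u}\}\ge1/(2R)$, and *low* otherwise.

For fixed $j$, the sets $\mathcal A_{j,u}$ are nested subsets of a finite set. Their union over the low levels therefore has probability less than $1/(2R)$, and the union over all methods has probability less than $1/2$. Since $\mathrm P\{F\in\mathcal F\}\ge3/4$, we can fix an $f\in\mathcal F$ that belongs to no $\mathcal A_{j,u}$ with $u$ low.

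*Width at the high levels.* For each method that has a high level, let $\psi_j$ be the infimum of $\psi_{K_{j,u}}$ over its high levels. As a monotone limit, $\psi_j$ is convex, positively homogeneous and $1.1\sqrt N$-Lipschitz. Theorem 2 gives

$$\mathrm E\psi_j(z)\ge0.9\,\theta N-C\sqrt{N\log R}. \tag{7}$$

Jensen's inequality, conditionally on the signs of $Z$, gives $\mathrm E\psi_j(Z)\ge\sqrt{2/\pi}\,\mathrm E\psi_j(z)$, and $0.9\sqrt{2/\pi}>0.71$. Gaussian concentration and (6) now show that, with probability at least $1-(R+2)e^{-c\theta^2N}\ge1-e^{-\sqrt N}$,

$$\psi_j(Z)>0.7\,\theta N\ \text{ for all such }j,\qquad Z'f\le0.01\,\theta N,\qquad\|Z\|\le1.1\sqrt N. \tag{8}$$

*Conclusion.* Assume (8), and suppose that a point $\hat f=f+e$ nearest to $Y$ in $K_{j,u}$ has $\|e\|\le\delta\sqrt N$. Then $f\in\mathcal A_{j,u}$, so $u$ is high. Hence $K_{j,u}$ contains a point $g$ with $\|g\|\le1.1\sqrt N$ and $Z'g\ge0.7\,\theta N$. The optimality condition for a nearest point in a convex set yields

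$$\begin{aligned}0\ge(Y-\hat f)'(g-\hat f)&=Z'g-Z'f-Z'e-e'(g-f)+\|e\|^2\\&\ge(0.69\,\theta-3.2\,\delta)N=0.05\,\theta N .\end{aligned}$$

This contradiction proves Theorem 1. □

## 6 Generalized additive models

GAMlet and its robust variant replace the quadratic term in (3) by another loss $-l(g;Y)$. A fit is now a maximizer of $l(\cdot\,;Y)$ over some $K_u$, and $f$ is the additive predictor.

**Theorem 4:** Let $\kappa\ge1$. Suppose that $l(\cdot\,;Y)$ is concave on $\mathbb R^N$ with a $\kappa$-Lipschitz gradient. Suppose also that, under each $f\in\{\pm1\}^N$, the score $\xi=\nabla l(f;Y)$ has independent centered coordinates with $|\xi_n|\le\kappa$ and $\mathrm E|\xi_n|\ge1/\kappa$. Then Theorem 1 holds with $\sigma=1$, with $\Delta/(4\kappa^4)$ in place of $\Delta$, and with $N_0$ depending also on $\kappa$.

The hypotheses hold for binary responses with the logit link, with $\kappa=3$. They also hold for the Huber loss with any fixed symmetric, nondegenerate error distribution.

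Proof: Repeat Section 5 up to (7), with $\delta=\theta/(10\kappa^2)$.

The conditional mean of $\xi_n$ given $1\{\xi_n>0\}$ is a centered two-point variable whose two values have modulus at least $1/(2\kappa)$. It therefore dominates $z_n/(2\kappa)$ in the convex order, and so does $\xi_n$. Applying this one coordinate at a time gives $\mathrm E\psi_j(\xi)\ge\mathrm E\psi_j(z)/(2\kappa)$.

We use Talagrand's inequality (Ledoux, 2001, Chapter 4): a convex $L$-Lipschitz function $\psi$ of independent variables in $[-1,1]$ satisfies

$$\mathrm P\{|\psi-\mathrm E\psi|>v\}\le C\exp(-cv^2/L^2). \tag{9}$$

It shows that, with the required probability, $\psi_j(\xi)>0.44\,\theta N/\kappa$ for all $j$ and $\xi'f\le0.01\,\theta N/\kappa$.

If a fit had $\|\hat f-f\|\le\delta\sqrt N$, we could choose $g$ as before and obtain

$$0\ge\nabla l(\hat f;Y)'(g-\hat f)\ge\xi'g-\xi'f-3.2\,\kappa\delta N\ge0.11\,\theta N/\kappa,$$

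which is impossible. □

## 7 Conclusion

On the designs of Section 3, no choice of dictionary, weights or smoothing parameter lets a small semidefinite program of the form (3) match knot selection. The obstruction is the size of the program, and its proof needs no hardness assumption.

The result has three limits. First, the designs are constructed to be difficult, and the constants make the comparison informative only for very large $Q$. We prove nothing about independent covariates, or about a handful of covariates. Second, the theorem does not bound all algorithms. Greedy search, nonconvex penalties, refitting, and penalties built from the responses (beyond a choice among $R$ candidates) lie outside it. Third, we have not tried to optimize the exponents. It would be interesting to find the largest possible loss as a function of $Q$ and $N$, and to know whether the fourth power in Theorem 3 can be reduced to the first.

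## A Proof of Theorem 3

### A.1 Splitting off squares

Call $A$ *admissible* if $0\preceq A(z)\preceq I$ for all $z$. Define

$$\mu(A)=\mathrm E\operatorname{tr}A,\qquad H(A)=-\mathrm E\operatorname{tr}(A\log A),$$

with $0\log0=0$. Jensen's inequality, applied to the eigenvalues, gives

$$0\le H(A)\le\mu(A)\log\{r/\mu(A)\}. \tag{10}$$

Noise operators preserve admissibility and $\mu$.

**Lemma 1:** Let $A$ be admissible and let $T=T_\rho$ with $0<\rho<1$. Then $V(A)=TA-(TA^{1/2})^2$ is admissible, and

$$\mu(V(A))\le H(TA)-H(A).$$

Proof: Let $\tilde z$ be the noisy copy of $z$ that defines $T$, and put $a=A^{1/2}$. Then

$$V(A)(z)=\mathrm E\big[\{a(\tilde z)-Ta(z)\}^2\mid z\big],$$

so $0\preceq V(A)\preceq TA\preceq I$. A conditional mean minimizes the squared error, and therefore

$$\mu(V(A))\le\mathrm E\|A(\tilde z)^{1/2}-(TA)(z)^{1/2}\|_{\rm F}^2 .$$

Let $X=\sum_ix_iu_iu_i'$ and $W=\sum_jw_jv_jv_j'$ be spectral decompositions of positive semidefinite matrices with $\ker W\subset\ker X$. Sum the scalar inequality $(\sqrt x-\sqrt w)^2\le x\log(x/w)-x+w$ with the weights $(u_i'v_j)^2$. This is Klein's argument, and it gives

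$$\|X^{1/2}-W^{1/2}\|_{\rm F}^2\le\operatorname{tr}(X\log X-X\log W-X+W).$$

Take $X=A(\tilde z)$ and $W=TA(z)=\mathrm E[X\mid z]$, which satisfy the kernel condition. The expectation of the right-hand side is $H(TA)-H(A)$. □

The next step uses a pigeonhole argument on entropy increments, of the kind familiar for random walks (Benjamini, Duminil-Copin, Kozma, and Yadin, 2015).

**Lemma 2:** Let $A$ be admissible and $0<\beta<1$. Put

$$\eta=\epsilon^2/4,\quad L_1=\lceil\log_2(r/\eta)\rceil,\quad L_2=\lceil2\log(r/\eta)\rceil,\quad L=L_1L_2,\quad\rho=\beta^{1/L}.$$

There are at most $L_1$ admissible functions $a_i$, and integers $n_i\ge0$, such that

$$\Big\|T_\beta A-\sum_iT_\rho^{\,n_i}\{(T_\rho a_i)^2\}\Big\|_2\le\epsilon/2. \tag{11}$$

Moreover, $L\le C\log^2(r/\epsilon)$ and $1-\rho\ge(1-\beta)/L$.

Proof: Write $T=T_\rho$ and suppose that $\mu(A)>\eta$. By (10), the $L_2$ increments $H(T^{j+1}A)-H(T^jA)$, for $0\le j<L_2$, sum to at most $\mu(A)\log(r/\eta)$. One of them is thus at most $\mu(A)/2$. For that $j$, put $a=(T^jA)^{1/2}$. Then

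$$T^{L_2}A=T^{L_2-j-1}\{(Ta)^2\}+A_1,\qquad A_1=T^{L_2-j-1}V(T^jA).$$

By Lemma 1, $A_1$ is admissible and $\mu(A_1)\le\mu(A)/2$.

Apply $T^{L_2}$ again and decompose $T^{L_2}A_1$ in the same way. Once the remainder has $\mu\le\eta$, apply the noise without splitting. Since $\mu(A)\le r$, after $L_1$ rounds we have written $T^LA=T_\beta A$ as the sum in (11) plus an admissible remainder $A_*$ with $\mu(A_*)\le\eta$. Finally, $\|A_*\|_2^2\le\mu(A_*)$. The bound on $1-\rho$ is Bernoulli's inequality. □

It remains to approximate each square $(T_\rho a_i)^2$. The outer operators $T_\rho^{\,n_i}$ preserve positivity and degree, and do not increase $\|\cdot\|_2$.

### A.2 Part (i)

The following lemma is the dual form of a known estimate for the heat semigroup on functions of high degree (Mendel and Naor, 2014; Eskenazis and Ivanisvili, 2020). It uses the complex contraction region of Weissler (1979). We include the short proof for the exponent we need.

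**Lemma 3:** Let $a$ be a real function on the cube, let $0<\rho<1$, and let $s\ge0$ be an integer. There is a polynomial $p$ of degree at most $s$ with

$$\|T_\rho a-p\|_4\le\exp\{-\tfrac12s(1-\rho)^{3/2}\}\,\|a\|_4 .$$

Proof: Consider the region

$$\Omega=\{w\in\mathbb C:|1-w^2|<2(1-|w|^2)\}=\Big\{w:\Big|\arg\frac{1-w}{1+w}\Big|<\frac\pi3\Big\}.$$

For complex $x,y$ and $u=\bar xy$,

$$\mathrm E|x+yz_1|^4=|x|^4+|y|^4+4|u|^2+2\operatorname{Re}u^2 .$$

Replacing $y$ by $wy$, with $w\in\Omega$, lowers this by at least $\{4(1-|w|^2)-2|1-w^2|\}|u|^2\ge0$. Treating one coordinate at a time, we see that $T_w$ is a contraction of $L^4$.

By duality, the distance from $T_\rho a$ to the polynomials of degree at most $s$ equals $\mathrm E[g\,T_\rho a]$, for some $g$ orthogonal to them with $\|g\|_{4/3}\le1$. The analytic function $w\mapsto\mathrm E[g\,T_wa]$ is bounded by $\|a\|_4$ on $\Omega$ and vanishes to order greater than $s$ at zero.

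With $v=\{(1-w)/(1+w)\}^{3/2}$, the map $\varphi(w)=(1-v)/(1+v)$ sends $\Omega$ conformally onto the unit disc and fixes zero. The Schwarz lemma bounds the distance by $\varphi(\rho)^s\|a\|_4$. At $w=\rho$ we have $\varphi(\rho)\le e^{-2v}$ and $2v\ge\frac12(1-\rho)^{3/2}$. □

Apply Lemma 2 with $\beta=\theta$, and let $b=T_\rho a_i$. The entries of $a_i$ are bounded by one. Lemma 3, applied entry by entry, gives a symmetric matrix polynomial $p$ of degree at most $s$ with

$$\|b-p\|_4\le r\zeta,\qquad\zeta=\exp\{-\tfrac12s(1-\rho)^{3/2}\}.$$

Since $\|b\|_4\le\sqrt r$,

$$\|b^2-p^2\|_2\le\|b-p\|_4(\|b\|_4+\|p\|_4)\le3r^2\zeta .$$

This is at most $\epsilon/(2L_1)$ when

$$s=\big\lceil2\{L/(1-\theta)\}^{3/2}\log(6L_1r^2/\epsilon)\big\rceil\le C_\theta\log^4(r/\epsilon).$$

Replacing each $b^2$ in (11) by $p^2$ proves (i).

### A.3 Part (ii)

Apply Lemma 2 with $\beta=1/2$, and then apply $T_\tau$, with $\tau=2\theta$, inside (11). We must approximate $T_\tau(b^2)$ for $b=T_\rho a$ with $a$ admissible.

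Let $\pi$ be a random restriction: each coordinate stays free with probability $\tau$ and is otherwise fixed to a random sign. Write $b_\pi$ for the restricted function, so that $T_\tau(b^2)=\mathrm E_\pi(b_\pi^2)$. Let $p_\pi$ be the part of $b_\pi$ of degree at most $s$. Then

$$\mathrm E_\pi\|b_\pi-p_\pi\|_2^2=\sum_S\rho^{2|S|}\|\hat a_S\|_{\rm F}^2\,\mathrm P\{\operatorname{Bin}(|S|,\tau)>s\}\le r(2L\tau)^s .$$

Here we used $\mathrm P\{\operatorname{Bin}(j,\tau)>s\}\le\binom js\tau^s$, the bound $\binom js\rho^{j-s}(1-\rho)^s\le1$, and $1-\rho\ge1/(2L)$.

Bonami's inequality states that $\|p\|_8\le7^{s/2}\|p\|_2$ for polynomials of degree at most $s$ (O'Donnell, 2014, Theorem 9.21). It extends to matrices by Minkowski's inequality. Thus $\|b_\pi\|_8+\|p_\pi\|_8\le\Gamma$, where $\Gamma=2\cdot7^{s/2}\sqrt r$. By Hölder's inequality,

$$\|b_\pi^2-p_\pi^2\|_2\le\Gamma\|b_\pi-p_\pi\|_4\le\Gamma^{5/3}\|b_\pi-p_\pi\|_2^{1/3}.$$

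Averaging over $\pi$ gives

$$\|T_\tau(b^2)-\mathrm E_\pi(p_\pi^2)\|_2\le4r\,(4\cdot7^5L\theta)^{s/6}.$$

Since $L\le C\log^2(r/\epsilon)$ and $L_1\le Cr/\epsilon$, this is at most $\epsilon/(2L_1)$ under the hypothesis of (ii), for small enough $c$. The polynomial $\mathrm E_\pi(p_\pi^2)$ is positive semidefinite and has degree at most $2s$. This proves (ii). □

## B Proof of Theorem 2

For each $z$ we construct a signed combination of points of $K$ that correlates with $z$. Its weights follow the pseudo-calibration recipe of Barak et al. (2019). Theorem 3 will show that a very small correction puts this combination inside $K$.

*Normalization.* Add two diagonal blocks to the representation (4). One expresses $\|g\|\le(1+\delta)\sqrt N$, and the other is the constant $1\times1$ block $1$. The matrices now have order at most $R+N+2\le3R$.

Let $\mathcal A$ be the set of values $f$ of $F$ for which some $g_f\in K$ has $\|g_f-f\|\le\delta\sqrt N$. For each $f\in\mathcal A$ choose a feasible pair $(g_f,w_f)$, and put $B_f=M(g_f,w_f)\succeq0$. Let $\bar g$ and $\bar B$ be the means of $g_F$ and $B_F$ given $F\in\mathcal A$.

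Every $B_f$ vanishes on the kernel of $\bar B$. We restrict to the range of $\bar B$ and conjugate by $\bar B^{-1/2}$. This does not affect whether a linear combination of the $B_f$ is positive semidefinite, and it leaves the constant block unchanged. We may thus assume that $\bar B=I$, of order $r\le3R$.

By Markov's inequality, $\mathcal A_0=\{f\in\mathcal A:\operatorname{tr}B_f\le2r\}$ has probability at least $1/(2R)$. Put $\omega=1_{\mathcal A_0}(F)/\mathrm P\{F\in\mathcal A_0\}$. Then

$$\mathrm E\omega=1,\qquad\mathrm E\omega^2\le2R,\qquad(\mathrm E\|\omega B_F\|_{\rm F}^2)^{1/2}\le2r\sqrt{2R}\le9R^{3/2}. \tag{12}$$

*Signed weights.* For a scalar, vector or matrix function $U$ of $F$, define

$$\mathcal LU(z)=\sum_{|S|\le t/2}z_S\,\mathrm E[F_SU].$$

The variables $F_S$ with $|S|\le t/2$ are orthonormal. By Bessel's inequality and by direct expansion,

$$\|\mathcal LU\|_2^2\le\mathrm E\|U\|_{\rm F}^2,\qquad\mathrm E[p(z)\,\mathcal LU(z)]=\mathrm E[p(F)\,U] \tag{13}$$

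for every polynomial $p$ of degree at most $t/2$. Put

$$v=T_\theta\mathcal L\omega,\qquad G=T_\theta\mathcal L(\omega g_F),\qquad\tilde B=T_\theta\mathcal L(\omega B_F).$$

For each $z$, the vector $G(z)$ and the matrix $\tilde B(z)$ are linear combinations of the $g_f$ and of the $B_f$ with the same coefficients. These coefficients sum to $v(z)$.

*Near positivity.* Let $A(z)$ be the orthogonal projection onto the negative eigenspace of $\tilde B(z)$, and let $\nu(z)=-\operatorname{tr}\{A(z)\tilde B(z)\}\ge0$. Then $\tilde B+\nu I\succeq0$, and the constant block gives $v+\nu\ge0$.

Apply Theorem 3 to $A$ with $\epsilon=1/(9NR^{3/2})$, so that $r/\epsilon\le27R^{7/2}$. Under condition (i) use part (i). Under condition (ii) use part (ii) with $s=\lfloor t/4\rfloor$. In either case we obtain $P\succeq0$ of degree at most $t/2$ with $\|T_\theta A-P\|_2\le\epsilon$. Since $T_\theta$ is self-adjoint, (12) and (13) give

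$$\mathrm E\nu=-\mathrm E\operatorname{tr}\{T_\theta A\cdot\mathcal L(\omega B_F)\}\le-\mathrm E[\omega\operatorname{tr}\{P(F)B_F\}]+9R^{3/2}\epsilon\le1/N. \tag{14}$$

The last inequality holds because $P(F)$ and $B_F$ are both positive semidefinite.

*A point of $K$.* Put $\nu_1=\nu+1/N$, so that $v+\nu_1>0$. The vector

$$\frac{G(z)+\nu_1(z)\bar g}{v(z)+\nu_1(z)}$$

is an affine combination of the $g_f$. The same combination of the pairs $(g_f,w_f)$ lies in $\mathcal E$, and its matrix is $(\tilde B+\nu_1I)/(v+\nu_1)\succeq0$. The vector therefore belongs to $K$ and has norm at most $(1+\delta)\sqrt N$. It follows that

$$z'(G+\nu_1\bar g)\le(v+\nu_1)\,\psi_K(z).$$

Both $|z'\bar g|$ and $|\psi_K(z)|$ are at most $2N$. Taking expectations and using (14), we get

$$\theta(1-\delta)N\le\theta\,\mathrm E[\omega F'g_F]=\mathrm E[z'G]\le\mathrm E[v\,\psi_K]+8. \tag{15}$$

*Removing the weight.* We have $\mathrm Ev=1$ and $\mathrm Ev^2\le2R$. Since $v\ge-\nu$, we also have $\mathrm E|v|\le1+2\mathrm E\nu\le2$. For any $x>0$, the Cauchy–Schwarz inequality yields

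$$\mathrm E[v\,\psi_K]-\mathrm E\psi_K\le2x+4N\sqrt{2R}\;\mathrm P\{|\psi_K-\mathrm E\psi_K|>x\}^{1/2}.$$

The function $\psi_K$ is convex and $2\sqrt N$-Lipschitz. By (9), the last term is at most one when $x=C\sqrt{N\log R}$. Together with (15), this proves the theorem. □
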